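# Sharp Burn-in Times for Stochastic System Identification: One Output versus Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace algorithms regress future outputs on $p$ past outputs. Their finite sample guarantees apply only after a burn-in time, when the past outputs become persistently exciting. We determine this time up to universal constants. Over systems of order at most $n$ with $m$ outputs, excitation at the level of the measurement noise holds with probability $1-\delta$ after

$$N\asymp p\Big(m+\log\frac p\delta+\min\{n,(m-1)p\}\Big)$$

samples, and in the worst case no sooner. The upper bound needs no stability assumption and contains no system-dependent constant. With one output the order is irrelevant: $O(p\log p)$ samples suffice for an arbitrary signal in white noise, and least squares is then nearly as good as the best linear predictor of that signal from $p$ lags. A second output, even one that measures nothing, can raise the burn-in time to order $p^2$. Between the two thresholds the least squares estimate can be exponentially large.

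## 1 Introduction

Tsiamis and Pappas [1] gave the first finite sample analysis of subspace identification without inputs. A central step is persistence of excitation (PE), a lower bound on the Gram matrix $Y_-Y_-^*$ of the past outputs. They observed that the *level* of excitation never falls below that of the measurement noise, whatever the dynamics. The *time* they need to reach this level does depend on the dynamics. Up to logarithms, it is a system-dependent multiple of $p(n+m)\|\mathcal T_p\|^2$, where $\mathcal T_p$ is the Toeplitz matrix of Markov parameters. For a Jordan block of size $k$ on the unit circle, this grows like $p^{2k+1}$.

We ask whether the dynamics can really delay the excitation that the measurement noise supplies, and if so, for how long.

Later work reduced the dependence on the system to a logarithm by dividing time into blocks, in the spirit of the small-ball method [2]. The results of Ziemann [3] and Ziemann et al. [4] require

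$$N\gtrsim p\,\big(mp\log C_{\rm sys}+\log(1/\delta)\big),$$

where $C_{\rm sys}$ is a condition number. Recent analyses of subspace methods [5] and of learned Kalman filters [6] build on these tools, and the burn-in time in [6] has this form. It is quadratic in $p$ and unbounded over systems of a given order. For white noise alone, nearly linear bounds are known [7], and Onatski and Kargin [8] showed that $N/p$ must diverge. We know of no earlier result that separates one output from several.

Our contributions are the following.

- We find the worst-case burn-in time as a function of $n,m,p,\delta$. The upper bound covers all linear systems, including explosive ones. The lower bound holds under all the assumptions of [1].
- For one output and any signal, we prove two-sided relative concentration of $Y_-Y_-^*$ from $O(p\log(p/\delta))$ samples. This gives an oracle inequality for least squares. Related results for individual signals, with different losses, assume a bounded signal [9], or approximate shift invariance together with a regularized filter [10].
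- For several outputs and any signal with signal-to-noise ratio $\kappa$, we show that the additional cost is $(m-1)p\min\{p,\log\kappa/\log\log\kappa\}$, and that this is sharp.
- We shorten the burn-in time of the regression bound of [1], and show that least squares itself can fail before the burn-in time.

The proofs are in the Appendix.

## 2 Problem formulation

We observe $y_k=s_k+v_k\in\mathbb R^m$ for $k\ge0$.

**Assumption 1.** The noises $v_k$ are i.i.d. $\mathcal N(0,R)$ with $R\succ0$, and are independent of the whole signal $(s_k)$. ⋄

This assumption holds throughout. The signal comes from a *linear system of order $n$* if

$$x_{k+1}=Ax_k+w_k,\qquad s_k=Cx_k,\qquad x_k\in\mathbb R^n,$$

where the $w_k$ are i.i.d. $\mathcal N(0,Q)$ with $Q\succeq0$, and $(x_0,w)$ is independent of $v$.

We call the system *standard* if it meets the assumptions of [1]:

- $\rho(A)\le1$, $(A,C)$ is observable, and $(A,Q^{1/2})$ is controllable;
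- $x_0\sim\mathcal N(0,P)$ is independent of $w$, where $P$ is the steady-state prediction error covariance;
- $(A,K)$ is controllable, where $K$ is the steady-state Kalman gain.

The first item implies $\rho(A-KC)<1$ [11].

For a sequence $z$, let $\mathcal H_q(z)$ be the block Hankel matrix with blocks $z_{j+k}$, for $0\le j<q$ and $0\le k<N$. Given past and future horizons $p$ and $f$, define

$$\begin{bmatrix}Y_-\\Y_+\end{bmatrix}=\mathcal H_{p+f}(y),\qquad Y_-=S+V,\qquad S=\mathcal H_p(s),\qquad V=\mathcal H_p(v).$$

The regression step of the subspace algorithm computes $\hat G=Y_+Y_-^*(Y_-Y_-^*)^{-1}$. We say that **PE holds** if

$$Y_-Y_-^*\succeq \tfrac N4\,(I_p\otimes R).$$

**Problem 1 (Burn-in time).** Find the least integer $N_\star=N_\star(n,m,p,\delta)$ such that PE holds with probability at least $1-\delta$, for every $N\ge N_\star$ and every standard system with $m$ outputs and order at most $n$. ⋄

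We always take $0<\delta\le1/4$ and write $L=\log(p/\delta)$. The symbols $\mathsf c,\mathsf C$ denote positive universal constants that may change from line to line. Norms without a subscript are Euclidean or spectral, and $\sigma_{\min}(M)=\min_{\|u\|=1}\|u^*M\|$.

## 3 Finite Sample Analysis of Persistence of Excitation

**Theorem 1 (Sharp burn-in time).** For all $n,m,p\ge1$,

$$\mathsf c\le \frac{N_\star(n,m,p,\delta)}{p\big(m+L+\min\{n,(m-1)p\}\big)}\le \mathsf C .$$

The upper bound remains valid over all linear systems of order at most $n$, standard or not. ⋄

**Remark 1 (Interpretation).** The algorithm of [1] uses $p\ge n$. In this range, $N_\star\asymp pL$ for one output and $N_\star\asymp p(n+m+L)$ for two or more. In particular, a system whose order is comparable to $p$ can need order $p^2$ samples for a regression with only $2p$ regressors. ⋄

**Remark 2 (Level of excitation).** The level in [1] is a number $\sigma_E\ge\sigma_{\min}(R)$, and [3, 4] also bound the Gram matrix by a system-dependent covariance. These levels can exceed ours. In the examples that produce the last term of Theorem 1, one output is pure noise and $\sigma_E=\sigma_{\min}(R)$. That term is therefore necessary for PE in the sense of [1] as well. ⋄

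The next subsections present the three parts of the proof.

### 3.1 One output

**Theorem 2 (One output, any signal).** Let $m=1$ and $0<\varepsilon<1$, and put $M=SS^*+NRI_p$. If $N\ge \mathsf C\varepsilon^{-2}pL$, then with probability at least $1-\delta$,

$$(1-\varepsilon)M\preceq Y_-Y_-^*\preceq(1+\varepsilon)M.$$ ⋄

The signal need not be bounded, stationary or linear. The difficulty lies in the cross term $SV^*$. The proof uses the fact that reversing a scalar filter does not change the energy of its output. This expresses the variance of the cross term in a direction $u$ through the filtered signal $u^*S$, which $M$ already controls.

### 3.2 Several outputs

For $\kappa\ge16$, let $\ell(\kappa)=\log\kappa/\log\log\kappa$.

**Theorem 3 (Any number of outputs).** PE holds with probability at least $1-\delta$ if $N\ge\mathsf Cp(m+L+D)$, in each of the following cases:

- **(a)** $D=(m-1)p$, for any signal;
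- **(b)** $D=n$, for any linear system of order $n$;
- **(c)** $D=(m-1)\ell(\kappa)$, for any fixed signal with $SS^*\preceq\kappa N(I_p\otimes R)$. ⋄

In each case we project the rows of $Y_-$ away from a subspace that carries the signal, and show that little noise is lost. For (c), the subspace has dimension $O(m\ell(\kappa))$ in each frequency band of width $2\pi/p$. Its construction uses the known principle that a displacement equation of low rank forces singular values to decay; see Beckermann and Townsend [12].

### 3.3 Lower bounds

Suppose the first sensor sees many strong, slow oscillations. Linear combinations of its lags, with tiny coefficients, can then reproduce almost any slow function on the record. Suppose the second sensor sees only noise. A low-pass filter of length $p$ turns this noise into a slow function with about $N/p$ degrees of freedom. If there are many more than $N/p$ oscillations, the first sensor cancels the filtered noise and PE fails. A single sensor escapes this, because the filter would pass the strong oscillations too.

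Theorem 1 requires more work, since in a standard system the oscillations build up at random from the process noise. For general signals the same mechanism shows that (a) and (c) are sharp.

**Proposition 1 (Sharpness in $\kappa$).** Let $m\ge2$, $R=I$ and $\kappa\ge16$. There are an integer $N\ge \mathsf c(m-1)p\min\{p,\ell(\kappa)\}$ and a deterministic signal with $SS^*\preceq\kappa NI$ for which PE fails with probability at least $0.9$. ⋄

## 4 Consequences for the Regression Step

A standard system has the innovation form $\hat x_{k+1}=A\hat x_k+Ke_k$, $y_k=C\hat x_k+e_k$, with $e_k$ i.i.d. $\mathcal N(0,\bar R)$. Let $\mathcal O_k$ be the observability matrix with $k$ block rows. Let $\mathcal T_k$ be the lower block triangular Toeplitz matrix with first block column $I,CK,\dots,CA^{k-2}K$. The target of the regression is

$$G=\mathcal O_f\begin{bmatrix}(A-KC)^{p-1}K&\cdots&K\end{bmatrix}.$$

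Put $\sigma_R=\sigma_{\min}(R)$, $\gamma=(\|\bar R\|/\sigma_R)^{1/2}$ and $\kappa_N=16\,\mathbb E\|Y_-\|_F^2/(N\sigma_R)$.

**Corollary 1 (Regression bound).** Consider a standard system with $p\ge n$. Suppose

$$N\ge\mathsf Cp\big(m+L+\min\{n,(m-1)\ell(\kappa_N/\delta)\}\big).$$

Then with probability at least $1-5\delta$,

$$\|\hat G-G\|\le \mathsf C\gamma\|\mathcal T_f\|\sqrt{\frac{fmp}{N}\log\frac{f\kappa_N}{\delta}}+\|\mathcal O_f\|\,\|\mathcal O_n^\dagger\|\,(1+3\gamma\|\mathcal T_n\|)\,\|(A-KC)^p\|.$$ ⋄

This has the form of Theorem 1 of [1], with $\sigma_R$ in place of $\sigma_E$. What is new is its range of validity. Since $\kappa_N\ge16mp$, the condition on $N$ holds whenever the square root is below a universal constant.

With one output, no model is needed. Let $Y'_\pm$ be formed from the same signal with fresh noise. Define the risk of a predictor $F$ by

$$\mathcal R(F)=\tfrac1N\,\mathbb E\big[(Y'_+-FY'_-)(Y'_+-FY'_-)^*\mid s\big],$$

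and let $G_s$ minimize it in the semidefinite order.

**Corollary 2 (Oracle inequality).** Let $m=1$ and $0<\varepsilon\le1/2$. If $N\ge\mathsf C\varepsilon^{-2}(p+f)\log((p+f)/\delta)$, then for any signal, with probability at least $1-\delta$,

$$\mathcal R(\hat G)\preceq(1+4\varepsilon^2)\mathcal R(G_s),\qquad \|\hat G-G_s\|\le2\varepsilon\sqrt{\|\mathcal R(G_s)\|/R}.$$ ⋄

With two outputs this fails by an exponential factor.

**Theorem 4 (Failure of least squares).** Let $A$ be the $p\times p$ Jordan block with eigenvalue one, where $p\ge2$. Let $Q=I$, $R=I_2$ and $x_0\sim\mathcal N(0,\tau^2I)$. Let the first row of $C$ select the first state, and let its second row be zero. Suppose

$$\mu\triangleq\min\{N/p,\;p^2/N\}\ge\mathsf C\log p.$$

For all sufficiently large $\tau$, with probability at least $0.9$, the second row of $\hat G$ has norm at least $e^{\mathsf c\mu}$. ⋄

**Remark 3 (An irrelevant sensor).** This row predicts white noise, so its correct value is zero. If the first sensor is discarded, Corollary 2 bounds its norm by $O(\sqrt{p\log p/N})$. If the first sensor is kept and $N\asymp p^{3/2}$, its norm is at least $e^{\mathsf c\sqrt p}$. Unlike the examples for Theorem 1, this one has a large initial covariance in place of $P$. ⋄

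## 5 Discussion and Future Work

The dynamics can delay the excitation supplied by measurement noise only when there are at least two outputs. By Theorem 3(c), a long delay also requires a very large signal-to-noise ratio. For signals of polynomial growth, the burn-in time is linear in $mp$ up to logarithms. The results also apply to experiment design, with $s$ a planned input and $v$ an added dither.

Several questions remain. Assumption 1 excludes feedback from $y$ to $s$, so closed-loop data need a different argument. We have not determined the burn-in time for the higher level $\sigma_E$. We also do not know whether the blow-up of Theorem 4 occurs when $x_0\sim\mathcal N(0,P)$.

## References

1. A. Tsiamis and G. J. Pappas, "Finite sample analysis of stochastic system identification," *IEEE CDC*, 2019. arXiv:1903.09122.
2. M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.
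3. I. Ziemann, "A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes," arXiv:2212.09508.
4. I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas, "A tutorial on the non-asymptotic theory of system identification," arXiv:2309.03873.
5. J. He, I. Ziemann, C. R. Rojas, S. J. Qin, and H. Hjalmarsson, "Finite sample analysis of open-loop subspace identification methods," arXiv:2501.16639.
6. Y. Sattar, S. Choi, L. Maynard-Zhang, Y. Jedra, M. Fazel, and S. Dean, "Two-layer linear auto-regressive models estimate latent states," arXiv:2606.12691.
7. S. Oymak and N. Ozay, "Non-asymptotic identification of LTI systems from a single trajectory," *ACC*, 2019.
8. A. Onatski and V. Kargin, "The smallest singular value of large random rectangular Toeplitz and circulant matrices," arXiv:2412.17091.
9. T. Moon and T. Weissman, "Universal FIR MMSE filtering," *IEEE Trans. Signal Process.*, 2009.
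10. D. Ostrovskii, Z. Harchaoui, A. Juditsky, and A. Nemirovski, "Adaptive denoising of signals with shift-invariant structure," arXiv:1806.04028.
11. B. D. O. Anderson and J. B. Moore, *Optimal Filtering*, Dover, 2005.
12. B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, 2017.
13. M. Meckes, "On the spectral norm of a random Toeplitz matrix," *Electron. Commun. Probab.*, 2007.
14. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
15. J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
16. Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

# Appendix

Except in the proof of Corollary 1, we multiply the outputs by $R^{-1/2}$ and assume $R=I$. Union bounds over a fixed number of events are absorbed into $\mathsf C$. Since $Y_-Y_-^*$ is real symmetric, we may test it on complex vectors.

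Let $Z$ be the $N\times N$ cyclic shift, so that column $k$ of $MZ$ is column $k+1 \bmod N$ of $M$. The vectors $\phi_\zeta=N^{-1/2}(\zeta^{-k})_{0\le k<N}$, for $\zeta^N=1$, are orthonormal and satisfy $Z\phi_\zeta=\zeta\phi_\zeta$.

## A Bounds for the noise

We use two standard facts [14], for $t\ge1$.

- For a standard Gaussian vector $g$, we have $|g^*Hg-\operatorname{tr}H|\le\mathsf C(\|H\|_F\sqrt t+\|H\|t)$ with probability at least $1-2e^{-t}$ (Hanson–Wright).
- A standard Gaussian $m\times d$ matrix has norm at most $\mathsf C\sqrt{m+d+t}$ with probability at least $1-e^{-t}$.

The range of a complex matrix of rank $d$ lies in the complex span of $2d$ real vectors. So if $\Gamma$ is a standard Gaussian $m\times N$ matrix and $F$ is fixed with rank at most $d$, then

$$\mathbb P\big(\|\Gamma F\|>\mathsf C\|F\|\sqrt{m+d+t}\big)\le e^{-t}.\tag{A.1}$$

The next lemma follows the usual approach to random Toeplitz matrices through their symbols; see [13].

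**Lemma A.1.** Each of the following holds with probability at least $1-\delta$.

1. For a fixed orthogonal projection $\Pi$ of rank at most $d$, we have $\|V\Pi\|\le\mathsf C\sqrt{p(m+d+L)}$.
2. Let a sequence $z$ consist of at most $2p$ consecutive independent $\mathcal N(0,I_m)$ vectors, and zeros elsewhere. Any block Hankel matrix generated by $z$ has norm at most $\mathsf C\sqrt{p(m+L)}$.
3. If $0<\varepsilon<1$ and $N\ge\mathsf C\varepsilon^{-2}p(m+L)$, then $\|VV^*-NI\|\le\varepsilon N$. ⋄

*Proof.* For part 1, apply (A.1) to each of the $p$ block rows.

For part 2, the norm is at most $\sup_\omega\|\sum_tz_te^{\mathrm it\omega}\|$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $2p$ is at most twice its maximum on a uniform grid of $\mathsf Cp$ points. Apply (A.1) with $d=1$ at each point.

For part 3, let $T=N+p-1$. Let $\tilde V=[V\;\;V']$ have blocks $v_{(j+k)\bmod T}$ for $j<p$ and $k<T$. By part 2, $\|V'\|^2\le\mathsf Cp(m+L)$. The matrix $\tilde V\tilde V^*-TI$ is block Toeplitz, so its norm is at most $\sup_\omega\|\Phi(\omega)\|$, where

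$$\Phi(\omega)=\sum_{|j|<p}e^{\mathrm ij\omega}\sum_{t<T}v_{(t+j)\bmod T}\,v_t^*-TI_m .$$

For a unit $x\in\mathbb C^m$, the quantity $x^*\Phi(\omega)x$ is a centered Gaussian quadratic form. Its matrix is the Kronecker product of a rank-one projection with a sum of $2p-1$ distinct cyclic shifts with unimodular coefficients. Hence its spectral norm is at most $2p$ and its squared Frobenius norm is at most $2pT$.

Apply Hanson–Wright on the grid and on a $1/4$-net of at most $9^{2m}$ vectors $x$. This gives

$$\sup_\omega\|\Phi(\omega)\|\le\mathsf C\big(\sqrt{Tp(m+L)}+p(m+L)\big).$$

The claim follows from $VV^*=\tilde V\tilde V^*-V'V'^*$. ∎

## B Proof of Theorem 2

Condition on $s$ and put $B=M^{-1/2}S$. Then $\|B\|\le1$.

**Lemma B.1 (Reversal).** If $m=1$ and $N\ge p$, then $\mathbb E\|BV^*u\|^2\le\frac pN\,u^*Mu$ for all $u\in\mathbb R^p$. ⋄

*Proof.* Extend $u$ by zeros. For $l\in\mathbb Z$, define $u^{[l]}\in\mathbb R^N$ by $u^{[l]}_k=u_{k-l}$. For any $a\in\mathbb R^N$, exchanging $j$ and $j'$ gives

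$$\mathbb E(a^*V^*u)^2=\sum_{j+k=j'+k'}u_ju_{j'}a_ka_{k'}=\sum_{k-j=k'-j'}u_ju_{j'}a_ka_{k'}=\sum_l(a^*u^{[l]})^2 .$$

Summing over the rows of $B$, we get $\mathbb E\|BV^*u\|^2=\sum_l\|Bu^{[l]}\|^2$.

Let $r=S^*u$. For $0\le l\le N-p$, the Hankel structure gives $(Su^{[l]})_i=\sum_ju_js_{i+l+j}=r_{i+l}$. Since $M\succeq NI$, these values of $l$ contribute at most

$$\frac1N\sum_{l=0}^{N-p}\sum_{i<p}r_{i+l}^2\le\frac pN\|r\|^2 .$$

The other nonzero terms come in pairs $l=-j$ and $l=N-j$, with $1\le j<p$. Each pair satisfies $\|u^{[-j]}\|^2+\|u^{[N-j]}\|^2=\|u\|^2$. Since $\|B\|\le1$, together they contribute at most $p\|u\|^2$. Finally, $u^*Mu=\|r\|^2+N\|u\|^2$. ∎

The $p\times p$ matrix $\Xi=BV^*M^{-1/2}$ is linear in the Gaussian variables $v_t$. For such a matrix, Theorem 1.5 of [15] states that

$$\mathbb P(\|\Xi\|\ge t)\le2p\,e^{-t^2/(2\sigma^2)},\qquad\sigma^2=\max\{\|\mathbb E\,\Xi\Xi^*\|,\|\mathbb E\,\Xi^*\Xi\|\}.$$

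Lemma B.1 gives $\mathbb E\,\Xi^*\Xi\preceq\frac pNI$. Since $\mathbb EV^*V=pI_N$, we also have $\mathbb E\,\Xi\Xi^*\preceq\frac pNBB^*\preceq\frac pNI$. Thus $\|\Xi\|\le\varepsilon/4$ with probability at least $1-\delta/2$. The theorem now follows from Lemma A.1(3) and

$$M^{-1/2}Y_-Y_-^*M^{-1/2}-I=\Xi+\Xi^*+M^{-1/2}(VV^*-NI)M^{-1/2}.\qquad∎$$

## C Proof of Theorem 3

Theorem 2 covers $m=1$, so let $m\ge2$. We must show $\sigma_{\min}(Y_-)\ge\sqrt N/2$. For any orthogonal projection $\Pi$,

$$\sigma_{\min}(Y_-)\ge\sigma_{\min}(Y_-(I-\Pi))\ge\sigma_{\min}(V)-\|V\Pi\|-\|S(I-\Pi)\|.\tag{C.1}$$

By Lemma A.1(3), we may assume $\sigma_{\min}(V)\ge0.9\sqrt N$.

**Part (a).** Let $\Pi$ project onto the row space of $S$. It is independent of $v$ and has rank at most $mp\le2D$. Apply Lemma A.1(1) and (C.1).

**Part (b).** Write $w_k=Q^{1/2}\xi_k$, with $\xi_k$ i.i.d. standard Gaussian and $(x_0,\xi)$ independent of $v$. The rows of $S$ lie in the span of the rows of $\mathcal H_p(\xi)$ and of $[x_0\cdots x_{N-1}]$. The projection onto this span is $\Pi_1+\Pi_2$, where $\Pi_1$ projects onto the row space of $\mathcal H_p(\xi)$. The projection $\Pi_2$ has rank at most $n$ and is independent of $v$.

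Apply Lemma A.1(3) to the sequence $(v_k,\xi_k)\in\mathbb R^{m+n}$. For all unit $u$,

$$\|u^*V(I-\Pi_1)\|=\min_a\|u^*V+a^*\mathcal H_p(\xi)\|\ge0.9\sqrt N .$$

Therefore $\sigma_{\min}(Y_-)\ge0.9\sqrt N-\|V\Pi_2\|$, and Lemma A.1(1) finishes this part.

**Part (c).** Since $\ell(\kappa)\log\ell(\kappa)\ge\frac12\log\kappa$, there is a positive integer $r\le\mathsf C\ell(\kappa)$ with $\sqrt\kappa\,(2\pi)^r/(r-1)!\le0.1$. If $r>p$, use part (a). Assume now that $r\le p$.

**Step 1: The projection.** Assign each $N$-th root of unity $\zeta$ to a nearest $p$-th root of unity $\omega$. Let $B_\omega$ project onto the span of the $\phi_\zeta$ assigned to $\omega$. Put $D_\omega=(Z-\omega I)B_\omega$, so that $\|D_\omega\|\le\pi/p$.

Let $J$ be the nilpotent $mp\times mp$ matrix that shifts block rows up by one. The matrix $JS-SZ$ vanishes outside its last block row and last column. Hence $(J-\omega I)SB_\omega-SB_\omega D_\omega$ has rank at most $m+1$. Iterating $r$ times,

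$$SB_\omega=(J-\omega I)^{-r}SB_\omega D_\omega^r+F_\omega,\qquad\operatorname{rank}F_\omega\le r(m+1),\qquad F_\omega=F_\omega B_\omega .$$

Let $\Pi_\omega\preceq B_\omega$ project onto the row space of $F_\omega$, and set $\Pi=\sum_\omega\Pi_\omega$.

**Step 2: Little signal remains.** We have

$$(J-\omega I)^{-r}=(-\omega)^{-r}\sum_{j<p}\binom{j+r-1}{r-1}\omega^{-j}J^j .$$

When we multiply by the adjoint and sum over $\omega$, the cross terms cancel. Thus

$$S(I-\Pi)S^*=\sum_\omega S(B_\omega-\Pi_\omega)S^*\preceq\kappa N\Big(\frac\pi p\Big)^{2r}p\sum_{j<p}\binom{j+r-1}{r-1}^2J^j(J^j)^* .$$

Each binomial coefficient is at most $(2p)^{r-1}/(r-1)!$. By the choice of $r$, it follows that $\|S(I-\Pi)\|\le0.1\sqrt N$.

**Step 3: Little noise is removed.** Let $\Gamma=[v_0\cdots v_{N-1}]$, and let $V^\circ$ have block rows $\Gamma Z^j$ for $j<p$. The difference $V-V^\circ$ is block Hankel. It is generated by the vectors $v_t-v_{t-N}$, for $N\le t\le N+p-2$. By Lemma A.1(2), its norm is at most $\mathsf C\sqrt{p(m+L)}$.

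Put $\beta=\mathsf C\sqrt{mr+L}$. By (A.1) and a union bound, with probability at least $1-\delta/3$,

$$\|\Gamma D_\omega^l\Pi_\omega\|\le(\pi/p)^l\beta\quad\text{for all }\omega\text{ and }0\le l<p.$$

Let $u=(u_j)_{j<p}$ be a unit vector with $u_j\in\mathbb C^m$. The binomial theorem gives

$$u^*V^\circ\Pi_\omega=\sum_{l<p}a_{l,\omega}\,\Gamma D_\omega^l\Pi_\omega,\qquad a_{l,\omega}=\sum_{j<p}\binom jl\omega^{j-l}u_j^* .$$

By Parseval's identity, $\sum_\omega\|a_{l,\omega}\|^2\le p\,(p^l/l!)^2$. The $\Pi_\omega$ are mutually orthogonal, so Minkowski's inequality yields

$$\|u^*V^\circ\Pi\|\le\beta\sqrt p\sum_l\pi^l/l!\le e^\pi\beta\sqrt p .$$

Hence $\|V\Pi\|\le\mathsf C\sqrt{p(mr+L)}\le0.1\sqrt N$, and (C.1) concludes the proof. ∎

## D Proofs of Theorem 1 and Proposition 1

Let $h_j=\sqrt{2/(p+1)}\,\sin\frac{\pi(j+1)}{p+1}$ for $0\le j<p$, and $h_j=0$ otherwise. This low-pass filter satisfies

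$$\|h\|=1,\qquad\sum_{j\in\mathbb Z}(h_j-h_{j-1})^2\le\frac{\pi^2}{p^2},\qquad\sup_\omega\Big|\sum_jh_je^{\mathrm ij\omega}\Big|^2\le p .\tag{D.1}$$

Put $\lambda_j=e^{2\pi\mathrm ij/N}$. For an integer $1\le b<N/2$, let $\mathcal B_b$ be the span of the row vectors $(\lambda_j^k)_{k<N}$ with $|j|\le b$. Superscripts in parentheses denote output channels. In this section $\epsilon=10^{-3}$.

**Lemma D.1 (Cancellation).** Let $s$ be a fixed signal with $s^{(m)}=0$, and let $N\le2\epsilon bp$. Suppose that a complex space $\mathcal X$ of row vectors satisfies:

1. $\dim\mathcal X\ge2b+2-6\epsilon N/p$;
2. $\operatorname{dist}(x,\mathcal B_b)\le\epsilon\|x\|$ for every $x\in\mathcal X$;
3. every $x\in\mathcal X$ equals $a^*S$ for some $a$ with $\|a\|\le\epsilon\|x\|/\sqrt N$.

Then $\mathbb E\,\sigma_{\min}(Y_-)^2\le13\epsilon N$. In particular, PE fails with probability at least $0.94$. ⋄

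*Proof.* Let $g_k=\sum_jh_jv^{(m)}_{j+k}$ and $g=(g_0,\dots,g_{N-1})$. Let $\mathcal B'$ be the span of $\mathcal B_b$ and the row $(k)_{k<N}$.

The cyclic differences of the sequence $g_k-k(g_N-g_0)/N$ are the numbers $g_{k+1}-g_k$ minus their average. Also, $|\lambda_j-1|\ge4b/N$ for $b<|j|\le N/2$. Parseval's identity and (D.1) give

$$\mathbb E\operatorname{dist}^2(g,\mathcal B')\le\Big(\frac N{4b}\Big)^2\sum_{k<N}\mathbb E(g_{k+1}-g_k)^2\le3\epsilon^2N .$$

Let $\mathcal W$ be the orthogonal projection of $\mathcal X$ onto $\mathcal B_b$. By conditions 1 and 2, it has codimension at most $6\epsilon N/p$ in $\mathcal B'$. The covariance of $g$ is at most $pI$, so

$$\mathbb E\operatorname{dist}^2(g,\mathcal W)\le(3\epsilon^2+6\epsilon)N .$$

Condition 2 also gives $\operatorname{dist}(g,\mathcal X)\le\operatorname{dist}(g,\mathcal W)+2\epsilon\|g\|$. Since $\mathbb E\|g\|^2=N$, we obtain $\mathbb E\operatorname{dist}^2(g,\mathcal X)\le(12\epsilon+14\epsilon^2)N$.

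Write the projection of $g$ onto $\mathcal X$ as $a^*S$, with $a$ of least norm. Then $a$ vanishes on channel $m$ and depends only on $v^{(m)}$. Let $u$ equal $h$ on channel $m$ and $-a$ on the other channels. Then $\|u\|\ge1$ and $u^*Y_-=(g-a^*S)-a^*V$. Conditioning on $v^{(m)}$,

$$\mathbb E\|u^*Y_-\|^2=\mathbb E\operatorname{dist}^2(g,\mathcal X)+N\,\mathbb E\|a\|^2\le(12\epsilon+15\epsilon^2)N\le13\epsilon N .$$

The last claim is Markov's inequality. ∎

### Proof of Theorem 1

The upper bound follows from Theorem 3(a) and (b). Since $Y_-$ has $mp$ rows, $N_\star\ge mp$. For each of the other two terms, we exhibit a sample size of that order at which PE fails with probability greater than $\delta$.

**Step 1: The term $pL$.** We may assume that $L$ exceeds a large constant. Consider the standard system of order one with $A=1/2$, $Q=1$ and $C=(\tau,0,\dots,0)^*$, where $\tau>0$. Its signal vanishes in probability as $\tau\to0$. So it suffices to prove $\mathbb P(\sigma_{\min}(V)^2<N/4)>\delta$ for scalar noise and some $N\ge\mathsf cpL$.

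If $p<200$, take $N=\lfloor\log(1/\delta)\rfloor$. All entries of the first row of $V$ lie in $(-\frac12,\frac12)$ with probability greater than $e^{-N}\ge\delta$.

If $p\ge200$, take $N=\lfloor pL/600\rfloor\ge p$ and $T=N+p-1$. Let $\hat v_l$ be the unitary discrete Fourier transform of $v_0,\dots,v_{T-1}$ at $\theta_l=2\pi l/T$. For $u_j=h_je^{\mathrm ij\omega}$, extending $V$ cyclically gives

$$\|u^*V\|^2\le\sum_l\rho_l|\hat v_l|^2,\qquad\rho_l=\Big|\sum_jh_je^{\mathrm ij(\theta_l-\omega)}\Big|^2 .$$

By (D.1), $\sum_l\rho_l=T$ and $\sum_l\rho_l|e^{\mathrm i(\theta_l-\omega)}-1|^2\le T\pi^2/p^2$. So the frequencies outside the arc of length $200/p$ centered at $\omega$ have total weight at most $T/400$.

Choose $\lfloor p/100\rfloor$ disjoint arcs of this length in $(0,\pi)$. Each contains between $1$ and $65N/p$ frequencies. Call an arc *quiet* if $|\hat v_l|^2\le0.01$ throughout it. On $(0,\pi)$ the $|\hat v_l|^2$ are i.i.d. standard exponential. The arcs are therefore quiet independently, each with probability between $e^{-300N/p}$ and $0.01$.

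Condition on the position of the first quiet arc, and take $\omega$ at its center. Every $|\hat v_l|^2$ has conditional mean at most $2$. Hence $\|u^*V\|^2$ has conditional mean at most $T/100+T/200\le0.03N$. By Markov's inequality,

$$\mathbb P\big(\sigma_{\min}(V)^2<N/4\big)\ge\tfrac12\min\Big\{1,\frac p{200}e^{-L/2}\Big\}=\tfrac12\min\Big\{1,\frac\delta{200}e^{L/2}\Big\}>\delta .$$

**Step 2: A standard system for the last term.** Let $q=\min\{\lfloor n/2\rfloor,(m-1)\lfloor p/2\rfloor\}$, so that $\min\{n,(m-1)p\}\le2q+m$. By the bounds already proved, we may assume $q\ge\mathsf C_0(m+\log p)$ for a universal constant $\mathsf C_0$ as large as we wish. This forces $m\ge2$ and $p\ge2\mathsf C_0$. Set

$$N=\lceil\epsilon qp\rceil,\qquad t=\lceil\epsilon^2q\rceil,\qquad b=q+t,\qquad\theta=e^{-\epsilon^4q/8}.$$

Then $N\ge\max\{p,6q\}$, $N\le2\epsilon bp$ and $\log N\le2q/\mathsf C_0$.

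Let $\Lambda=\operatorname{diag}(\lambda_j)_{1\le|j|\le q}$ and consider

$$z_{k+1}=\Lambda z_k+\mathbf 1\xi_k,\qquad\xi_k\text{ i.i.d. }\mathcal N(0,1),\qquad z_{-j,k}=\overline{z_{j,k}} .$$

This is unitarily equivalent to a real system of order $2q$ with orthogonal $A$. Split the indices into sets $I_1,\dots,I_{m-1}$, each symmetric under $j\mapsto-j$ and of size at most $p$. For a large $\tau>0$, define $s^{(m)}=0$ and

$$s_k^{(\alpha)}=\tau\sum_{j\in I_\alpha}\gamma_jz_{j,k},\qquad\gamma_j=\prod_{i\in I_\alpha\setminus\{j\}}(\lambda_j-\lambda_i)^{-1}.$$

The eigenvalues are distinct, and every mode is driven and observed. So the system is controllable and observable. An uncontrollable eigenvalue of $(A,K)$ would be a unimodular eigenvalue of the stable matrix $A-KC$, so there is none. With initial covariance $P$, the system is standard.

By Lagrange interpolation, $\sum_{j\in I_\alpha}\gamma_j\lambda_j^l=0$ for $0\le l\le|I_\alpha|-2$. It follows that

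$$s^{(\alpha)}_{k+l}=\tau\sum_{j\in I_\alpha}\gamma_j\lambda_j^lz_{j,k}\quad\text{for }0\le l<|I_\alpha|.$$

Inverting these Vandermonde systems gives a matrix $F$, independent of $\tau$, with

$$X\triangleq[z_0\cdots z_{N-1}]=\tau^{-1}FS .\tag{D.2}$$

The optimal prediction of $z_p$ from $y_0,\dots,y_{p-1}$ has mean squared error $\operatorname{tr}P$. Compare it with the predictor that applies $\tau^{-1}\Lambda^pF$ to the first column of $Y_-$. For large $\tau$, this gives $\operatorname{tr}P\le2qp+\tau^{-2}\|F\|_F^2\le3qp$. Thus $\mathbb E\|X\|_F^2\le N(3qp+2qN)\le N^3$, and $\|X\|_F\le N^2$ with probability at least $0.99$.

**Step 3: Few singular values of $X$ are small.** Condition on $z_0$ and on all $\xi_k$ with $k\ge1$. Then $X=X_0+\xi_0X_1$, where $X_1=[0\;\;\mathbf 1\;\;\Lambda\mathbf 1\;\cdots\;\Lambda^{N-2}\mathbf 1]$. Orthogonality of the Fourier rows gives $X_1X_1^*\succeq(N-2q)I\succeq I$. Hence $\det XX^*$ is a polynomial in $\xi_0$ of degree $4q$, with leading coefficient at least one.

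For any $\rho\in\mathbb C$, we have $\mathbb E\log^+(1/|\xi_0-\rho|)\le2/\sqrt{2\pi}<1$. Sum this over the roots of the polynomial and apply Markov's inequality. We get $\det XX^*\ge e^{-400q}$ with probability at least $0.99$.

From now on, fix a signal for which this bound and $\|X\|_F\le N^2$ both hold. If $k$ singular values of $X$ are below $\theta$, then $e^{-400q}\le\theta^{2k}N^{8q}$. Therefore

$$k\le\epsilon^{-4}(1600+32\log N)\le t .$$

**Step 4: Most of the row space is nearly band-limited.** The columns of $XZ-\Lambda X$ lie in $\mathcal G=\operatorname{span}\{\mathbf 1,z_N-z_0\}$. Hence $(\zeta I-\Lambda)X\phi_\zeta\in\mathcal G$. For $\zeta\ne1$, iterating gives

$$X\phi_\zeta-\Big(\frac{\Lambda-I}{\zeta-1}\Big)^tX\phi_\zeta\in\mathcal G_t\triangleq\sum_{l<t}(\Lambda-I)^l\mathcal G,\qquad\dim\mathcal G_t\le2t .$$

Let $\zeta=\lambda_j$ with $b<|j|\le N/2$. Since $b\le2q\le N/3$,

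$$\frac{\|\Lambda-I\|}{|\zeta-1|}\le\frac{\sin(\pi q/N)}{\sin(\pi b/N)}\le1-\frac t{2b}\le1-\frac{\epsilon^2}4 .$$

The $t$-th power of this ratio is at most $\theta^2$. Summing over these $\zeta$, every $\eta\perp\mathcal G_t$ satisfies

$$\operatorname{dist}(\eta^*X,\mathcal B_b)\le\theta^2\|X\|_F\|\eta\|\le\theta^2N^2\|\eta\| .$$

Let $\mathcal X$ consist of the rows $\eta^*X$ for which $\eta$ is orthogonal both to $\mathcal G_t$ and to the left singular vectors of $X$ with singular value below $\theta$. Such $\eta$ satisfy $\|\eta^*X\|\ge\theta\|\eta\|$. We check the conditions of Lemma D.1.

1. We have $\dim\mathcal X\ge2q-3t=2b-5t$, and $5t+2\le6\epsilon^2q\le6\epsilon N/p$.
2. The relative distance to $\mathcal B_b$ is at most $\theta N^2\le\epsilon$.
3. By (D.2), this condition holds once $\tau\ge\|F\|\sqrt N/(\epsilon\theta)$.

PE therefore fails with probability at least $0.98\cdot0.94>\delta$. Hence $N_\star>\epsilon qp$. ∎

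### Proof of Proposition 1

Let $r=\lfloor\mathsf c_0\min\{p,\ell(\kappa)\}\rfloor$, with $\mathsf c_0$ a small universal constant. If $r<\epsilon^{-2}$, take $s=0$ and $N=mp-1$. Otherwise let $b=(m-1)r$ and $N=\lceil\epsilon bp\rceil$. For $1\le\alpha<m$, define

$$I_\alpha=\{\pm j:\ m\le j\le b,\ j\equiv\alpha\bmod(m-1)\},\qquad s_k^{(\alpha)}=\tau\sum_{j\in I_\alpha}\lambda_j^k,\qquad\tau^2=\frac\kappa{2rp},$$

and set $s^{(m)}=0$. Each $I_\alpha$ has $d=2(r-1)$ elements.

Different channels have orthogonal row spaces. The nonzero singular values of channel $\alpha$ are those of $\tau\sqrt N\,O_\alpha$, where $O_\alpha=(\lambda_j^i)_{i<p,\,j\in I_\alpha}$. In particular, $SS^*\preceq\kappa NI$.

Let $\nu=\lfloor p/(2r)\rfloor$. Since $b\nu/N\le1/4$, the nodes $\lambda_j^\nu$, for $j\in I_\alpha$, are at least $4(m-1)\nu/N\ge r^{-2}$ apart. By the Lagrange formula, the inverse of their Vandermonde matrix has norm at most $\sqrt d\,(2r^2)^{d-1}$.

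For each $0\le i<\nu$, the rows $i,i+\nu,\dots,i+(d-1)\nu$ of $O_\alpha$ form this Vandermonde matrix times a unitary diagonal matrix. These $\nu$ sets of rows are disjoint, so $O_\alpha^*O_\alpha\succeq p\,r^{-\mathsf Cr}I$. Since $r\log r\le\mathsf c_0\log\kappa$ and $r\ge\epsilon^{-2}$, a small $\mathsf c_0$ makes all nonzero singular values of $S$ at least $\sqrt N/\epsilon$.

The row space of $S$ lies in $\mathcal B_b$ and has dimension $2b+2-2m$. Moreover, $2m\le6\epsilon^2b\le6\epsilon N/p$. Lemma D.1 applies with $\mathcal X$ equal to this row space. ∎

## E Proofs of Corollaries 1 and 2

**Corollary 1.** We follow the error decomposition of [1], using the new PE bound. Let $\hat X=[\hat x_0\cdots\hat x_{N-1}]$, and form $E_+$ from $e$ as $Y_+$ is formed from $y$. When PE holds,

$$\hat G-G=\mathcal T_fE_+Y_-^\dagger+\mathcal O_f(A-KC)^p\hat XY_-^\dagger .$$

By Markov's inequality, each of $\|S\|^2$ and $\|Y_-\|^2$ is at most $\kappa_NN\sigma_R/(16\delta)$ with probability at least $1-\delta$. By Theorem 3(b) or (c), PE holds outside a further event of probability $\delta$. Then $Y_-Y_-^*\succeq\lambda I$ with $\lambda=N\sigma_R/4$.

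Theorem 3 of [1], applied to the whitened innovations, states that with probability at least $1-\delta$,

$$\|E_+Y_-^*(Y_-Y_-^*+\lambda I)^{-1/2}\|^2\le8f\|\bar R\|\Big(\log\frac{f5^m}\delta+\frac12\log\det(I+Y_-Y_-^*/\lambda)\Big).$$

The log-determinant is at most $mp\log(1+\kappa_N/\delta)$. Also, $\|(Y_-Y_-^*+\lambda I)^{1/2}(Y_-Y_-^*)^{-1}\|\le\sqrt{2/\lambda}$. This gives the first term.

For the second term, use $\hat X=\mathcal O_n^\dagger(\mathcal H_n(y)-\mathcal T_n\mathcal H_n(e))$ and $\mathcal H_n(y)Y_-^\dagger=[I\;\;0]$. By Lemma A.1(3), $\|\mathcal H_n(e)\|\le1.5\sqrt{N\|\bar R\|}$ with probability at least $1-\delta$. Hence $\|\hat XY_-^\dagger\|\le\|\mathcal O_n^\dagger\|(1+3\gamma\|\mathcal T_n\|)$. ∎

**Corollary 2.** Apply Theorem 2 with $p+f$ lags to $H=\mathcal H_{p+f}(y)$. With $M=\mathbb E[HH^*\mid s]$, it gives $HH^*=M^{1/2}(I+\Delta)M^{1/2}$ with $\|\Delta\|\le\varepsilon$.

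Let $M_-$ be the leading $p\times p$ block of $M$, and put $\Omega=N\mathcal R(G_s)\succ0$. Completing the square,

$$N\mathcal R(F)=[-F\;\;I]\,M\,[-F\;\;I]^*=\Omega+(F-G_s)M_-(F-G_s)^* .$$

The matrices $U_1=M_-^{-1/2}[I\;\;0]M^{1/2}$ and $U_2=\Omega^{-1/2}[-G_s\;\;I]M^{1/2}$ have orthonormal rows, and $U_2U_1^*=0$. The normal equations become

$$\Omega^{-1/2}(\hat G-G_s)M_-^{1/2}=U_2\Delta U_1^*(I+U_1\Delta U_1^*)^{-1}.$$

The right side has norm at most $2\varepsilon$. This gives the first claim. The second follows from $M_-\succeq NI$. ∎

## F Proof of Theorem 4

Here $v=(v_0,\dots,v_{N+p-1})$ denotes the second channel only. Put $V=\mathcal H_p(v)$ and $v_+=(v_p,\dots,v_{N+p-1})$. The hypothesis forces $p$ and $N/p$ to be large, and $N\le p^2$. With probability at least $0.99$,

$$N/2\le\|v_+\|^2\le\|v\|^2\le\min\{2N,\ \|v_+\|^2+2p\}.\tag{F.1}$$

We work on this event. We will show that some filter fits the data better than every filter of moderate norm.

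**Step 1: The limit $\tau\to\infty$.** Write $x_0=\tau\bar x$. Almost surely, $y_k^{(1)}/\tau$ converges to a polynomial in $k$ of degree exactly $p-1$. Its first $p$ shifts span all polynomials of degree less than $p$. Let $\Pi$ project onto these polynomials in $\mathbb R^N$.

The matrix $V(I-\Pi)$ has full row rank when $v$ is a polynomial of degree $2p-1$. It therefore has full row rank almost surely. Consequently, the coefficients of the second row of $\hat G$ on the second channel converge almost surely to the minimizer $\hat a$ of

$$\mathcal E(a)=\|(v_+-a^*V)(I-\Pi)\|^2 .$$

It suffices to show that $\|\hat a\|>e^{\mathsf c\mu}$ with probability at least $0.95$.

**Step 2: Filters of moderate norm fit poorly.** Fix $\Theta\ge1$ and put $\lambda=(\Theta N)^{-2}$. Form $\Psi$ by stacking $V$ on $p$ orthonormal rows that span the polynomials. Column $k$ of $\Psi$ is determined by $v_0,\dots,v_{p+k-1}$. The self-normalized bound in Theorem 1 of [16] then states that, with probability at least $1-e^{-5}$,

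$$\|(\Psi\Psi^*+\lambda I)^{-1/2}\Psi v_+^*\|^2\le\log\det(I+\Psi\Psi^*/\lambda)+10 .$$

The left side equals $\|v_+\|^2-\min_\vartheta\{\|v_+-\vartheta^*\Psi\|^2+\lambda\|\vartheta\|^2\}$.

By (F.1), $\|V\|^2\le2pN$ and $\|\Psi\|\le N$. If $\|a\|\le\Theta$, then $\mathcal E(a)=\|v_+-\vartheta^*\Psi\|^2$ for some $\vartheta$ with

$$\|\vartheta\|^2\le\Theta^2+(\|v_+\|+\Theta\|V\|)^2\le\Theta^2N^2 .$$

Since $\Psi$ has $2p$ rows, we conclude that

$$\mathcal E(a)\ge\|v_+\|^2-\mathsf Cp\log(\Theta N)\qquad\text{whenever }\|a\|\le\Theta .\tag{F.2}$$

**Step 3: Construction of a better filter.** Put $W=e^{-3}p/N$, and let $\mathrm{Ch}_p$ be the Chebyshev polynomial of degree $p$. The function

$$\Phi(\omega)=1+N^{-2}\,\mathrm{Ch}_p\Big(\frac{\cos(\omega/2)}{\cos(W/2)}\Big)^2$$

is an even trigonometric polynomial of degree $p$. Recall that $|\mathrm{Ch}_p|\le1$ on $[-1,1]$ and $\mathrm{Ch}_p(\cosh x)=\cosh px$. It follows that:

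- $\Phi\le1+N^{-2}$ for $W\le|\omega|\le\pi$;
- $1\le\Phi\le2e^{2pW}$ everywhere;
- $\Phi\ge e^{\mathsf cpW}/(4N^2)$ for $|\omega|\le W/2$.

By the Fejér–Riesz theorem, $\Phi(\omega)=\varrho\,|\beta(e^{\mathrm i\omega})|^2$. Here $\beta$ is a real polynomial of degree at most $p$, with $\beta(0)=1$ and no zeros in the closed unit disk. By hypothesis, $pW$ exceeds a large multiple of $\log N$. Jensen's formula therefore gives

$$\log\varrho=\frac1{2\pi}\int_{-\pi}^\pi\log\Phi\ge\mathsf cpW^2 .$$

Choose $a$ so that $(v_+-a^*V)_k=\sum_j\beta_jv_{p+k-j}$. Expand $v$ in its discrete Fourier series of length $N+p$, and split this residual by frequency.

The frequencies $|\omega|\ge W$ contribute a vector of squared norm at most $(1+N^{-2})\|v\|^2/\varrho$.

For $|\omega|<W$ and $0\le k<N$, the function $e^{\mathrm i\omega k}$ is within $(WN)^p/p!\le e^{-2p}$ of its Taylor polynomial of degree $p-1$. So after applying $I-\Pi$, these frequencies contribute a vector of norm at most $2\sqrt N\,e^{pW-2p}\|v\|$.

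Combining the two parts with (F.1), and using $N\min\{1,pW^2\}\ge\mathsf cp\mu$, we obtain

$$\mathcal E(\hat a)\le\mathcal E(a)\le e^{-\mathsf cpW^2}\|v\|^2+1\le\|v_+\|^2-\mathsf cp\mu+3p .\tag{F.3}$$

**Step 4: Conclusion.** Take $\Theta=e^{\mathsf c_1\mu}$ with a small universal $\mathsf c_1$. Since $\mu\ge\mathsf C\log p$ and $\log N\le2\log p$, the right side of (F.3) is smaller than that of (F.2). Hence $\|\hat a\|>\Theta$ with probability at least $0.98$. ∎
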